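# THE OPTIMAL LOCAL WIDTH OF CONFIDENCE BANDS THAT COVER A HÖLDER CONDITIONAL QUANTILE FUNCTION AT MOST POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pointwise confidence band can be made narrower by letting it undercover on a small set of exceptional points. This paper finds how narrow such a band can be at a point where the unknown function is smooth. The function is a conditional quantile function on $[0,1]^d$. The average probability of non-coverage must be at most a fixed $\eta<1/2$ throughout a known Hölder class with exponent $\beta>d/4$. At points where the function has smoothness $s>\beta$, the smallest attainable worst-case width has exact order $n^{-\bar s/(2\bar s+d)}$, where $\bar s$ is the harmonic mean of $\beta$ and $s$. Under regularity conditions on the covariate and error densities, one band attains this order in probability for every $s$ up to a chosen bound, with no logarithmic factor. Its coverage guarantee holds in finite samples for all covariate and error distributions and does not require self-similarity. The lower bound holds with normal errors. Up to logarithmic factors, it also holds for functions that have smoothness $s$ almost everywhere. Thus, an arbitrarily small proportion of rough points rules out the faster rate that is available for functions that are smooth everywhere.

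Key words: Quantile regression; confidence band; average coverage; local adaptation; minimax rate

## 1. INTRODUCTION

Consider the nonparametric quantile regression model

$$Y=g(X)+\varepsilon;\qquad P(\varepsilon<0\mid X)\le\tau\le P(\varepsilon\le 0\mid X),\tag{1.1}$$

where $0<\tau<1$ and $X$ takes values in $\mathcal S=[0,1]^d$. The main obstacle to inference about $g$ is smoothing bias. Hall and Horowitz (2013), for conditional means, and Horowitz and Krishnamurthy (2017) (hereinafter HK), for conditional quantiles, deal with it by giving up a small part of $\mathcal S$. Their bands are designed to cover $g(x)$ with probability at least $1-\alpha$ outside a proportion $\xi$ of the values of $x$. They enlarge a single critical value, so the width does not respond to the local smoothness of $g$, and the exceptional points collect at sharp peaks. The theory of HK is asymptotic and treats a fixed function with three derivatives.

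This paper asks whether a band with this kind of coverage can be narrow wherever $g$ is smooth while remaining valid if $g$ is rough. Suppose that validity is required over a Hölder class with exponent $\beta$. Two benchmarks are known. If coverage is required at every point, additional smoothness is of no use, and the width is at least of order $n^{-\beta/(2\beta+d)}$ (Low 1997). If coverage is required at most points and $g$ has smoothness $s>\beta$ on all of $\mathcal S$, then $\beta$ in this rate can be replaced by $\min(s,2\beta)$. Cai, Low, and Ma (2014) establish this for Gaussian models with $d=1$. Neither benchmark says what exceptional points can buy when smoothness varies from place to place.

We show that at a point where $g$ has smoothness $s$, the optimal worst-case width is of order

$$n^{-\bar s/(2\bar s+d)},\qquad \frac1{\bar s}=\frac12\left(\frac1\beta+\frac1s\right).\tag{1.2}$$

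This lies strictly between the benchmarks. For example, let $d=1$, $\beta=1$, and $s=2$. The benchmarks are $n^{-1/3}$ and $n^{-2/5}$, and (1.2) is $n^{-4/11}$.

The results assume that $\beta>d/4$ and that $\beta$ and the radius of the Hölder class are known. They are as follows.

1. There is a band whose coverage guarantee holds at every sample size and for all distributions of $X$ and $\varepsilon$ in (1.1). If the covariate and error densities are regular (Assumption 3), its width is of order (1.2) in probability at every point of smoothness $s$. The band needs only an upper bound on $s$.

2. No band whose average non-coverage probability is at most $\eta<1/2$ improves on (1.2) in the worst case, even if $X$ is uniform and $\varepsilon$ has a known normal distribution.

3. Suppose that $g$ has smoothness $s$ outside a set of measure $\pi\le1/2$, and that the errors are regular and independent of $X$. Then, up to a factor $(\log n)^2$, the optimal width is $\pi^{1/2}$ times (1.2), until this product reaches the rate for globally smooth functions. Moreover, for every valid sequence of bands there is a fixed function, with smoothness $s$ almost everywhere, at which the exponent in (1.2) is not improved.

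The third result shows that (1.2) is not caused by functions that are rough on much of their domain. Smoothness on 99.9 percent of $\mathcal S$ and smoothness on all of $\mathcal S$ lead to different powers of $n$.

Average coverage has been studied by Wahba (1983); Nychka (1988); Cai, Low, and Ma (2014); and Armstrong, Kolesár, and Plagborg-Møller (2022). Cummins, Filloon, and Nychka (2001) propose local smoothing to make it more even across points. Adaptive inference under self-similarity conditions, which exclude functions whose roughness is hard to detect, is developed by Picard and Tribouley (2000); Giné and Nickl (2010); Bull (2012); and Chernozhukov, Chetverikov, and Kato (2014). Patschkowski and Rohde (2019) obtain locally adaptive bands under a local condition of that type. Dümbgen (2003) obtains them under shape restrictions. Here no member of the Hölder class is excluded. To our knowledge, the optimal local width in this setting has not been found before.

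Several of our tools come from earlier work. Robins and van der Vaart (2006), Lee and Barber (2021), and Aronow and Lopatto (2026) use quadratic statistics from a second sample to bound the global error of an estimator. Lee and Barber convert such a bound into average coverage. Residual signs are used for specification testing by Zheng (1998) and Horowitz and Spokoiny (2002), and for finite-sample bands by Dümbgen and Johns (2004). A localized quadratic statistic leads to a rate that mixes smoothness indices in Kennedy, Balakrishnan, Robins, and Wasserman (2024). Our lower bounds combine random-sign alternatives (Ingster and Suslina 2003) with moment matching (Lepski, Nemirovski, and Spokoiny 1999). Related uses of moment matching appear in Wu and Yang (2020); Carpentier, Delattre, Roquain, and Verzelen (2021); and Kania, Manole, Wasserman, and Balakrishnan (2025).

Section 2 explains where (1.2) comes from and describes the band. Section 3 states the theorems, and Section 4 concludes. Section 5 is an appendix that contains all proofs.

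## 2. INFORMAL DESCRIPTION OF THE METHOD

Write $|A|$ for the Lebesgue measure of a set and $|y-x|$ for the maximum norm. Let $\|f\|_A^2=|A|^{-1}\int_Af^2$ and $\|f\|_{\infty,A}=\sup_A|f|$. Let $\mathcal D_j$, $j\ge0$, be the nested partitions of $\mathcal S$ into dyadic cubes of side $2^{-j}$, and let $Q_j(x)$ be the cube in $\mathcal D_j$ that contains $x$.

Say that $g$ is *$(s,M)$-smooth at $x$* if some polynomial $P$ of degree less than $s$ satisfies

$$|g(y)-P(y)|\le M|y-x|^s\quad\text{for all }y\in\mathcal S.\tag{2.1}$$

Let $\mathcal R_{s,M}(g)$ be the set of such points $x$. The Hölder class $\mathcal H(\beta,L)$ consists of the functions that are $(\beta,L)$-smooth at every point of $\mathcal S$.

The following calculation motivates the results. A function in $\mathcal H(\beta,L)$ can oscillate with amplitude of order $w$ over distances $b=(w/L)^{1/\beta}$. A band narrower than $w$ is justified on a window of side $h$ only if the data rule out such oscillation there. The window contains $(h/b)^d$ cells with about $nb^d$ observations each. A chi-square statistic therefore has noncentrality of order $nh^dw^2$ and standard deviation of order $(h/b)^{d/2}$. The boundary of detection is

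$$nw^2(hb)^{d/2}=1.\tag{2.2}$$

Smoothness at $x$ controls the oscillation of $g$ to within $w$ only out to distance $h=(w/M)^{1/s}$. With this $h$, the solution of (2.2) is $w=r_n$ and $h=\delta_n$, where

$$r_n=\left(\frac{L^{d/\beta}M^{d/s}}{n^2}\right)^{1/(4+d/\beta+d/s)},\qquad \delta_n=(r_n/M)^{1/s}.\tag{2.3}$$

The rate $r_n$ is (1.2). The harmonic mean arises because the effective bandwidth in (2.2) is the geometric mean of $h$ and $b$.

Two problems must be solved to turn this calculation into a band. First, the error density is unknown and need not exist, so residual signs cannot be converted into distances. We instead consider, cell by cell, the probability that $Y$ lies below a proposed upper boundary, minus $\tau$. If these numbers have a positive mean and a much smaller standard deviation, then few of them are negative or zero. Hence the boundary lies below $g$ on few cells.

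Second, many windows and widths must be tried, and each trial produces its own exceptional points. We let the tolerance of a trial depend on how much larger its window is than the detection boundary requires. We also try the widths in decreasing order. Together these devices control the exceptional set without a logarithmic penalty.

### 2.1 The Estimation Procedure

Let there be $2n$ observations, $n\ge2$, divided into a first and a second sample of size $n$. Let $J$ be the largest integer with $2^{Jd}\le n/(\log n)^2$. The user chooses $\alpha,\xi\in(0,1)$, a polynomial degree $q$, and a resolution $j_0\in\{0,\dots,J\}$. The default is $j_0=0$.

Step 1: *Estimate $g$ from the first sample.* For $0\le j\le J$, define $\hat g_j$ on each $Q\in\mathcal D_j$ as a polynomial $P$ of degree at most $q$ that minimizes

$$\sum_{i\le n:\,X_i\in Q}\ell_\tau[Y_i-P(X_i)],\qquad \ell_\tau(u)=u[\tau-\mathbf 1(u\le0)].$$

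Let $\lambda_j=(2^{jd}/n)^{1/2}\log n$. Set $\hat g(x)=\hat g_j(x)$ for the smallest $j$ such that $|\hat g_j(x)-\hat g_k(x)|\le2\lambda_k$ for all $k=j,\dots,J$. This is the selection rule of Lepski, Mammen, and Spokoiny (1997).

Step 2: *Set the candidate widths and tolerances.* Let $p$ be the largest integer less than $\beta$. Let $T$ be the smallest power of 2 with $T\ge\max(1,4dp^2)$. Define

$$\kappa=1+2T^d,\qquad \Gamma=\min(\alpha,\xi/\kappa),\qquad \gamma_i=\frac{\Gamma}{(i+1)(i+2)}\quad(i\ge0),$$

so that $\sum_i\gamma_i=\Gamma$. With $t=\beta/(4\beta+d)$, define

$$\rho_j=\max\left\{\left(\frac{2^{jd}}n\right)^{1/2},\ \left(\frac{L^{d/\beta}2^{jd}}{n^2}\right)^{t}\right\}.\tag{2.4}$$

The second term solves (2.2) for $w$ when $h=2^{-j}$.

Step 3: *Define a sign test on the second sample.* The inputs are an integer $j$, a nonempty union $A$ of cubes in $\mathcal D_j$, a number $w>0$, and a tolerance $\gamma\in(0,1/3]$.

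Let $b$ be the largest number $2^{-k}$, $k\ge j$, with $Lb^\beta\le\gamma w$. Divide $A$ into dyadic *blocks* of side $b$, and each block into *cells* of side $b/T$. Let $m$ be the number of cells. On each block, let $\tilde g$ be the $L^2(dx)$ projection of $\hat g$ onto the polynomials of degree at most $p$. Define the scores

$$S^+=\mathbf 1[Y\le\tilde g(X)+w]-\tau,\qquad S^-=\tau-\mathbf 1[Y\le\tilde g(X)-w].$$

Let $\nu$ be the integer part of half the smallest number of second-sample observations in a cell. If $\nu=0$, the test fails. Otherwise set $\sigma=1/(\nu m^{1/2})$.

For either score, let $U_\Delta$ be its average over the first $\nu$ observations in cell $\Delta$, in order of index. Let $V_\Delta$ be its average over the next $\nu$. With bars denoting averages across cells, define

$$\hat\mu=\frac{\bar U+\bar V}2,\qquad \hat v=\frac1m\sum_\Delta(U_\Delta-\bar U)(V_\Delta-\bar V).$$

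The test *passes* if $\|\hat g-\tilde g\|_A^2\le\gamma w^2$ and, for both scores,

$$\hat\mu>0\quad\text{and}\quad\gamma\hat\mu^2>4\hat v+6\sigma/\gamma.\tag{2.5}$$

Step 4: *Apply the test.* For $j_0\le j\le l\le J$ and $Q\in\mathcal D_j$, apply Step 3 with $A=Q$, $w=\rho_l$, and $\gamma=\gamma_{l-j}$. Say that $x$ is *cleared at level $l$* if this test passes on $Q_j(x)$ for at least one $j\in\{j_0,\dots,l\}$.

Step 5: *Construct the band.* Let $\hat l(x)$ be the smallest $l\ge j_0$ such that $x$ is cleared at each of the levels $l,\dots,J$. Set

$$\mathcal B(x)=\left[\hat g(x)-4\rho_{\hat l(x)},\ \hat g(x)+4\rho_{\hat l(x)}\right].$$

If $x$ is not cleared at level $J$, set $\mathcal B(x)=\mathbb R$.

### 2.2 Heteroskedasticity

The procedure needs no modification for heteroskedasticity. Its coverage guarantee allows the distribution of $\varepsilon$ to depend on $X$ in any way. The results on its width use Assumption 3 below. The error conditions there hold, for example, if $\varepsilon=\varsigma(X)\varepsilon_0$, where $\varsigma$ is positive and Hölder continuous, and $\varepsilon_0$ is independent of $X$ with a Lipschitz density that is positive at 0.

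## 3. THEORETICAL RESULTS

We use the following assumptions.

**Assumption 1:** The data are $2n$ independent and identically distributed observations from model (1.1).

**Assumption 2:** $g\in\mathcal H(\beta,L)$, where $\beta>d/4$ and $L>0$ are known.

**Assumption 3:** For some constant $c_0\in(0,1)$: (i) $X$ has a density on $\mathcal S$ with values in $[c_0,1/c_0]$. (ii) On $[-c_0,c_0]$, the distribution of $\varepsilon$ given $X=x$ has a density $f(u\mid x)$ with values in $[c_0,1/c_0]$. (iii) $|f(u\mid x)-f(u\mid x')|\le|x-x'|^{c_0}/c_0$ for $|u|\le c_0$.

Assumption 3 is used only to bound widths, and the band of Section 2.1 does not use $c_0$. The restriction $\beta>d/4$ ensures that the cells contain observations when $n$ is large. The lower bounds are proved in the *normal model*, in which $X$ is uniform on $\mathcal S$ and $\varepsilon$ is independent of $X$ and normal with variance 1 and $\tau$ quantile 0. This model satisfies Assumption 3.

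A *band* is a family of random intervals $\mathcal B(x)$ whose endpoints are measurable in $x$ and the data. Its width at $x$ is denoted by $W(x)$. A band is *$\eta$-honest* in a model if

$$\int_{\mathcal S}P[g(x)\notin\mathcal B(x)]\,dx\le\eta\quad\text{for all }g\in\mathcal H(\beta,L).\tag{3.1}$$

Coverage of at least $1-\alpha$ outside a proportion $\xi$ of points implies (3.1) with $\eta=\alpha+\xi$. Conversely, by Markov's inequality, (3.1) with $\eta=\alpha\xi$ implies coverage of at least $1-\alpha$ outside a nonrandom set of measure at most $\xi$. Thus (3.1) is, up to the choice of levels, the criterion of HK imposed uniformly over $\mathcal H(\beta,L)$.

Let $P_1$ denote probability conditional on the first sample. "For large $n$" means for $n\ge n_0$, where $n_0$ depends only on fixed constants such as $\beta,L,s,M$, and $c_0$. It does not depend on $g$, the distribution of the data, $x$, $j_0$, $\pi$, or the band to which a lower bound is applied.

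### 3.1 Coverage Probabilities

**Theorem 3.1:** Let Assumptions 1 and 2 hold. Construct $\mathcal B$ by Steps 2–5 from any square-integrable $\hat g$ that is computed from the first sample. For every $n\ge2$ there is a set $\mathcal N$, determined by $\hat g-g$, such that

$$|\mathcal N\cap I|\le\xi|I|\ \text{ for all }I\in\mathcal D_{j_0},\qquad P_1[g(x)\in\mathcal B(x)]\ge1-\alpha\ \text{ for all }x\notin\mathcal N.$$

In particular, the average non-coverage probability on each $I\in\mathcal D_{j_0}$ is at most $\alpha+\xi$, and the band is $(\alpha+\xi)$-honest. ∎

The exceptional points therefore cannot fill any cube of $\mathcal D_{j_0}$, even one that contains a sharp peak.

### 3.2 Width of the Band

**Theorem 3.2:** Let Assumptions 1–3 hold, and let $\zeta>0$. There is a constant $C$, depending only on $(d,\beta,q,c_0,\alpha,\xi,\zeta)$, such that the following hold for large $n$.

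(i) Let $\hat g$ be as in Theorem 3.1. Let $x\in\mathcal S$, and let $k\in\{j_0,\dots,J\}$ satisfy $\rho_k\le(\log n)^{-2}$. If $\|\hat g-g\|_{Q_k(x)}\le\rho_k$, then $P_1[W(x)>C\rho_k]\le\zeta$.

(ii) Let $\hat g$ be the estimator of Step 1. Let $\beta<s\le q+1$, $M>0$, and $2^{-j_0}\ge\delta_n$. Then

$$P[W(x)>Cr_n]\le\zeta\quad\text{for every }x\in\mathcal R_{s,M}(g).\ \ ∎$$

With $j_0=0$, the same band satisfies part (ii) for every such pair $(s,M)$. Different pairs may apply at different points of the same function.

### 3.3 Lower Bounds

**Theorem 3.3:** Consider the normal model with $\beta>d/4$. Let $\eta<1/2$, $s>\beta$, $M>0$, and $\zeta>0$. There is a constant $c>0$, depending only on $(d,\beta,s,\zeta)$, such that the following hold for large $n$.

(i) For every $\eta$-honest band there is a $g\in\mathcal H(\beta,L)$ with

$$\int_{\mathcal R_{s,M}(g)}P[W(x)\ge cr_n]\,dx\ge\frac12-\eta-\zeta.$$

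(ii) Let $I\in\mathcal D_j$, where $2^{-j}\ge(nL^2)^{-1/(2\beta+d)}$. Suppose that a band has average non-coverage probability at most $\eta$ on $I$ for all $g\in\mathcal H(\beta,L)$. Then, when $g=0$,

$$\frac1{|I|}\int_IP[W(x)\ge c\rho_j]\,dx\ge1-2\eta-\zeta.\ \ ∎$$

Theorems 3.1, 3.2(ii), and 3.3(i) show that $r_n$ is the exact order of the optimal local width, including its dependence on $L$ and $M$. The lower bound applies to all bands, however they are centered.

Part (ii) shows that the band's control over the location of exceptional points is also optimal. Theorems 3.1 and 3.2 give width of order $r_n$ together with average coverage on every dyadic cube of side about $\delta_n$. Requiring average coverage on cubes of a smaller order forces a width of larger order, even at $g=0$.

### 3.4 Functions That Are Smooth Outside a Small Set

The functions used to prove Theorem 3.3(i) are rough on about half of $\mathcal S$. If the rough points form a set of measure much less than $\eta$, one might expect that a band could treat them as exceptional and attain the globally smooth rate elsewhere. The next theorem shows that it cannot. Define

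$$\mathcal G(\pi)=\{g\in\mathcal H(\beta,L):|\mathcal R_{s,M}(g)|\ge1-\pi\}$$

and

$$\tilde r_n=\left[(\log n)^2/n\right]^{s/(2s+d)}+n^{-2\beta/(4\beta+d)}.$$

Up to a logarithmic factor, $\tilde r_n$ is the rate for smoothness $\min(s,2\beta)$. The ratio $\tilde r_n/r_n$ tends to 0 at a polynomial rate.

**Theorem 3.4:** Let $s>\beta>d/4$, $M>0$, $0<\eta<1/2$, and $\zeta>0$. There are constants $c,C>0$ such that the following hold for large $n$ and every $\pi\in(0,1/2]$.

(i) For every band that is $\eta$-honest in the normal model there is a $g\in\mathcal G(\pi)$ for which, in that model,

$$\int_{\mathcal R_{s,M}(g)}P\left[W(x)\ge\frac{c\,\pi^{1/2}r_n}{(\log n)^2}\right]dx\ge1-2\eta-\zeta.$$

(ii) There is a band, whose construction uses $(s,M,\pi,\zeta,c_0)$, that is $\eta$-honest under Assumptions 1 and 2 and has the following property. If Assumption 3 holds, $\varepsilon$ is independent of $X$, and $g\in\mathcal G(\pi)$, then

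$$\int_{\mathcal R_{s,M}(g)}P\left[W(x)>C(\pi^{1/2}r_n+\tilde r_n)\right]dx\le\zeta.\ \ ∎$$

Thus the optimal width over $\mathcal G(\pi)$ is $\pi^{1/2}r_n$, to within a factor of order $(\log n)^2$, whenever $\pi^{1/2}r_n\ge\tilde r_n$. The reason for part (i) is that oscillation in a few windows can be indistinguishable from a pattern that includes weaker oscillation in every window.

The same obstruction arises for a function that does not change with $n$.

**Corollary 3.5:** Let $s>\beta>d/4$ and $\eta<1/2$. Let $\{\mathcal B_n\}$ be bands, with widths $W_n$, that are $\eta$-honest in the normal model for all sufficiently large $n$. There is a $g\in\mathcal H(\beta,L)$ that is $(s,M_x)$-smooth at almost every $x$, for some finite $M_x$, and for which in the normal model

$$\limsup_{n\to\infty}\int_{\mathcal S}P\left[W_n(x)\ge n^{-\bar s/(2\bar s+d)}(\log n)^{-3}\right]dx\ge1-2\eta.\ \ ∎$$

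For any function with this smoothness, Theorem 3.2(ii) with $j_0=0$ and $q+1\ge s$ gives width $O_p(n^{-\bar s/(2\bar s+d)})$ at almost every $x$.

## 4. CONCLUSIONS

Allowing exceptional points makes honest local adaptation possible over an entire Hölder class, but the adaptation is partial. Under the assumptions of Section 3, the optimal width at a point is governed by the harmonic mean of the smoothness there and the smoothness assumed globally. For any fixed positive proportion of rough points, the exponent of this rate cannot be improved.

The exact logarithmic factor in Theorem 3.4 is not determined here. In addition, the thresholds in (2.5) come from Chebyshev's inequality and are very conservative. They suffice for finite-sample validity and the optimal order of width, but practical use would require sharper calibration. No claim is made about numerical performance.

## 5. MATHEMATICAL APPENDIX: PROOFS OF THEOREMS

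Write $e=\hat g-g$, and let $F(\cdot\mid x)$ be the conditional distribution function of $\varepsilon$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $L$ or $M$ except in the proof of Theorem 3.4(ii). Because $\zeta$ is arbitrary, we may assume that it is small and prove each assertion with a fixed multiple of $\zeta$ in place of $\zeta$.

We use four classical facts.

- *A. A. Markov's inequality.* A polynomial $P$ of degree at most $k$ on an interval of length $b$ satisfies $\sup|P'|\le2k^2b^{-1}\sup|P|$.
- *Chernoff's bound.* A binomial variable with mean $z$ lies outside $[z/2,2z]$ with probability at most $2\exp(-z/8)$.
- *The Vapnik–Chervonenkis (VC) inequality.* Over a class of sets with VC dimension $V$, the largest difference between empirical and true probabilities in a sample of size $N$ exceeds $z$ with probability at most $8(N+1)^V\exp(-Nz^2/32)$ (Devroye, Györfi, and Lugosi 1996, Chapters 12–13).
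- *Gauss quadrature.* For a probability measure on $[0,1]$ with infinite support and any $D\ge1$, there is a probability measure on $D$ points of $[0,1]$ with the same moments up to order $2D-1$ (Szegő 1975, Section 3.4).

### 5.1 Properties of the Sign Test

Fix the inputs of Step 3 and condition on the first sample. Assumptions 1 and 2 hold throughout this subsection. On each block $B$, Assumption 2 provides a polynomial $P_B$ of degree at most $p$ with

$$\|g-P_B\|_{\infty,B}\le Lb^\beta\le\gamma w\le w/3.\tag{5.1}$$

If a cell has probability zero, the test fails almost surely. Otherwise define, for either score $S$,

$$\theta_\Delta=E(S\mid X\in\Delta),\qquad\mu=\frac1m\sum_\Delta\theta_\Delta,\qquad v=\frac1m\sum_\Delta(\theta_\Delta-\mu)^2.$$

Superscripts $\pm$ identify the score when necessary.

**Lemma 5.1:** Let $z_B=\|\tilde g-g\|_{\infty,B}$. Each block $B$ contains a cell on which either $\tilde g-g\ge(z_B-w)/2$ throughout or $g-\tilde g\ge(z_B-w)/2$ throughout.

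*Proof:* Let $R=\tilde g-P_B$ and $z=\|R\|_{\infty,B}$. By (5.1), $z\ge z_B-w/3$. Choose a cell whose closure contains a point at which $|R|=z$. By A. A. Markov's inequality in each coordinate, $R$ varies by at most $2dp^2z/T\le z/2$ on this cell. Hence $R\ge z/2$ throughout the cell or $-R\ge z/2$ throughout it. Apply (5.1) again, and note that $(z_B-w/3)/2-w/3=(z_B-w)/2$. Q.E.D.

**Lemma 5.2:** Condition also on which cell, if any, contains each second-sample observation, and suppose that $\nu\ge1$. For either score and any $K\ge1$, with probability at least $1-1/K$,

$$(\hat\mu-\mu)^2\le K\sigma\quad\text{and}\quad|\hat v-v|\le v/2+K\sigma.\tag{5.2}$$

*Proof:* The variables $U_\Delta$ and $V_\Delta$ are all independent. They have means $\theta_\Delta$ and variances at most $1/(4\nu)$. Thus $\hat\mu$ has mean $\mu$ and variance at most $1/(8m\nu)\le\sigma/8$.

Let $H$ be the $m\times m$ centering matrix. In vector notation,

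$$m(\hat v-v)=\theta'H(V-\theta)+(U-\theta)'H\theta+(U-\theta)'H(V-\theta).$$

The three terms have mean zero and are uncorrelated. The first two have variances at most $mv/(4\nu)$. The third has variance at most $\operatorname{tr}(H^2)/(16\nu^2)\le m/(16\nu^2)$. Therefore $\operatorname{Var}(\hat v)\le v\sigma/2+\sigma^2/16$. Since $(v/2+K\sigma)^2\ge Kv\sigma+K^2\sigma^2$, Chebyshev's inequality bounds the two failure probabilities by $1/(8K)$ and $1/(2K)$. Q.E.D.

**Lemma 5.3:** If $|\{x\in A:|e(x)|>4w\}|>\kappa\gamma|A|$, the test passes with probability at most $\gamma$.

*Proof:* We may assume that $\|\hat g-\tilde g\|_A^2\le\gamma w^2$, since otherwise the test fails. Then $|\hat g-\tilde g|>w$ on at most a proportion $\gamma$ of $A$. It follows that $z_B>3w$ for more than a proportion $2T^d\gamma$ of the blocks. By Lemma 5.1, more than a proportion $2\gamma$ of the cells satisfy either $g>\tilde g+w$ throughout or $g<\tilde g-w$ throughout.

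By (1.1), $\theta_\Delta^+\le0$ on cells of the first kind and $\theta_\Delta^-\le0$ on cells of the second kind. Hence, for one of the scores, $\theta_\Delta\le0$ on more than a proportion $\gamma$ of the cells. For that score, $v\ge\gamma\max(\mu,0)^2$.

Apply Lemma 5.2 to that score with $K=1/\gamma$. If (5.2) holds and $\hat\mu>0$, then

$$\gamma\hat\mu^2\le2\gamma\max(\mu,0)^2+2\sigma\le2v+2\sigma\le4\hat v+6\sigma/\gamma.$$

Thus (2.5) fails whenever (5.2) holds. Q.E.D.

Let $\omega(A)$ be the supremum of $|f(u\mid x)-f(u\mid x')|$ over $|u|\le c_0$ and $x,x'\in A$. Define

$$\sigma_0=n^{-1}(|A|b^d)^{-1/2}.$$

**Lemma 5.4:** Let Assumption 3 hold, and suppose that $nb^d\ge(\log n)^2$. There are constants $c_1,C>0$ such that the following hold for large $n$.

(i) With probability at least $1-1/n$, $\nu\ge1$ and $\sigma\le C\sigma_0$.

(ii) If $w\le c_1$, $\gamma\le c_1$, $\omega(A)^2\le c_1\gamma$, and $\|e\|_A^2\le c_1\gamma w^2$, the test fails with probability at most $C\sigma_0/(\gamma w)^2+1/n$.

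*Proof:* There are $m=T^d|A|/b^d\le T^dn$ cells, each with expected count at least $c_0nb^d/T^d$. Chernoff's bound and the union bound give $\nu\ge cnb^d$ with probability at least $1-1/n$. This proves (i).

For (ii), the projection property and (5.1) give

$$\|\hat g-\tilde g\|_A\le\|e\|_A+\gamma w\le2(c_1\gamma)^{1/2}w.$$

The first requirement of the test is therefore met if $c_1\le1/4$. Also $\|\tilde g-g\|_A\le3(c_1\gamma)^{1/2}w$.

Consider $S^+$. Fix $x_0\in A$, and let $\theta_0=F(w\mid x_0)-\tau\ge c_0w$. If $w\le c_0/2$, then $|F(w+u\mid x)-F(w\mid x)|\le2|u|/c_0$ for all real $u$. This follows from the density bound when $|u|\le c_0/2$ and is trivial otherwise. Hence, for $x\in A$,

$$\left|F[\tilde g(x)-g(x)+w\mid x]-\tau-\theta_0\right|\le2|\tilde g(x)-g(x)|/c_0+w\,\omega(A).$$

The density of $X$ conditional on $X\in\Delta$ is at most $c_0^{-2}/|\Delta|$. By Jensen's inequality,

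$$\frac1m\sum_\Delta(\theta_\Delta-\theta_0)^2\le Cc_1\gamma w^2\le c_2\gamma w^2,\qquad c_2=c_0^2/100,$$

if $c_1$ is small enough. The left-hand side equals $v+(\mu-\theta_0)^2$. The same argument applies to $S^-$ with $\theta_0=\tau-F(-w\mid x_0)$.

Condition as in Lemma 5.2, and set $K=c_2\gamma w^2/\sigma$. If $K\ge1/\gamma$ and (5.2) holds, then $\hat\mu\ge0.8c_0w$ and

$$4\hat v+6\sigma/\gamma\le6v+10K\sigma\le16c_2\gamma w^2<\gamma\hat\mu^2.$$

The conditional probability that either score fails (2.5) is therefore at most $2/(\gamma K)$. This bound is trivial if $K<1/\gamma$. Combine it with part (i). Q.E.D.

### 5.2 The Estimator of Step 1

Let $\mathcal E(Q)$ be the minimum of $\|g-P\|_{\infty,Q}$ over polynomials $P$ of degree at most $q$.

**Lemma 5.5:** Let Assumptions 1–3 hold. There are constants $c_3,C_3>0$ such that, with probability tending to 1 uniformly over the model,

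$$\|\hat g-g\|_{\infty,Q}\le C_3[\mathcal E(Q)+\lambda_j]$$

for all $j\le J$ and all $Q\in\mathcal D_j$ with $\mathcal E(Q)\le c_3$.

*Proof:* Let $\mathcal P_Q$ be the distribution of $(X,Y)$ given $X\in Q$, and let $\mathcal P_{nQ}$ be its empirical counterpart in the first sample. Let $\epsilon_j=(2^{jd}\log n/n)^{1/2}$, which is at most $(\log n)^{-1/2}$. There are at most $2n$ cubes. By Chernoff's bound, with probability tending to 1 each contains at least $c_0n|Q|/2$ observations.

As $\phi$ and $P$ range over polynomials of degree at most $q$, the sets $\{\phi(x)>0\}$ and $\{\phi(x)>0,\ y\le P(x)\}$ form a class whose VC dimension depends only on $(d,q)$. If $|\phi|\le1$, then $\phi=\int_{-1}^1\mathbf 1(\phi>u)\,du-1$. Apply the VC inequality conditionally on the count in each cube, and then take a union bound. With probability tending to 1,

$$\left|(\mathcal P_{nQ}-\mathcal P_Q)\{\phi(X)[\mathbf 1(Y\le P(X))-\tau]\}\right|\le C\epsilon_j\tag{5.3}$$

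for all $j\le J$, $Q\in\mathcal D_j$, $P$, and $\phi$ with $\|\phi\|_{\infty,Q}=1$.

Let $P^*$ attain $\mathcal E=\mathcal E(Q)$. For such a $\phi$, the convex function $z\mapsto\mathcal P_{nQ}\ell_\tau(Y-P^*-z\phi)$ has the subgradient

$$\mathcal P_{nQ}\{\phi\,[\mathbf 1(Y\le P^*+z\phi)-\tau]\}.$$

If $z>0$ and $z+\mathcal E\le c_0$, then Assumption 3 and (5.3) bound this below by $c_0z\mathcal P_Q\phi^2-\mathcal E/c_0-C\epsilon_j$. Equivalence of norms on polynomials gives $\mathcal P_Q\phi^2\ge c$. The subgradient is therefore positive for every $\phi$ at $z=C(\mathcal E+\epsilon_j)$ with a large enough $C$. This value of $z$ is admissible if $c_3$ is small and $n$ is large. By convexity, every minimizer lies within $z$ of $P^*$ on $Q$. Hence

$$\|\hat g_j-g\|_{\infty,Q}\le C_4(\mathcal E+\epsilon_j).$$

Now let $x\in Q$. For $j\le k\le J$ we have $\mathcal E(Q_k(x))\le\mathcal E$, so $|\hat g_k(x)-g(x)|\le C_4\mathcal E+\lambda_k/2$ for large $n$. Let $k^*$ be the smallest $k\ge j$ with $\lambda_k\ge2C_4\mathcal E$. Since $\lambda_J\ge2^{-d/2}$, we have $k^*\le J$ if $c_3$ is small. For $k\ge k^*$, $|\hat g_k(x)-g(x)|\le\lambda_k$. The index selected in Step 1 is therefore at most $k^*$, and

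$$|\hat g(x)-g(x)|\le3\lambda_{k^*}\le C_3(\mathcal E+\lambda_j).$$

Q.E.D.

### 5.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1:* Let $E_l=\{x:|e(x)|>4\rho_l\}$. These sets decrease as $l$ increases. For $j_0\le j\le l\le J$ and $Q\in\mathcal D_j$, call the pair $(l,Q)$ *sparse* if

$$|E_l\cap Q|\le\kappa\gamma_{l-j}|Q|.$$

Let $\mathcal N_i$ be the union of the sets $E_l\cap Q$ over sparse pairs with $l-j=i$. Let $\mathcal N=\bigcup_i\mathcal N_i$.

Fix $i$. Suppose that $(l,Q)$ and $(l',Q')$ both contribute to $\mathcal N_i$ and $Q'\subset Q$. Then $l'\ge l$, so $E_{l'}\cap Q'\subset E_l\cap Q$. Thus only the maximal contributing cubes are needed to form $\mathcal N_i$. They are disjoint, and each lies in one cube of $\mathcal D_{j_0}$. Hence $|\mathcal N_i\cap I|\le\kappa\gamma_i|I|$ for $I\in\mathcal D_{j_0}$. Summing over $i$ gives $|\mathcal N\cap I|\le\kappa\Gamma|I|\le\xi|I|$.

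Let $x\notin\mathcal N$. If $x\notin E_{j_0}$, the band covers $g(x)$ with certainty. Otherwise let $l$ be the largest level in $\{j_0,\dots,J\}$ with $x\in E_l$. This level does not depend on the second sample. Non-coverage implies $\hat l(x)\le l$, and hence that $x$ is cleared at level $l$. Because $x\in E_l\setminus\mathcal N$, none of the pairs $(l,Q_j(x))$ is sparse. By Lemma 5.3, the probability that $x$ is cleared at level $l$ is at most $\sum_j\gamma_{l-j}\le\Gamma\le\alpha$. Q.E.D.

*Proof of Theorem 3.2:* By (2.4),

$$2^{td}\le\rho_{j+1}/\rho_j\le2^{d/2}.\tag{5.4}$$

Consider a test on a cube in $\mathcal D_j$, $j\le J$, with $w\ge\rho_j$ and $\gamma\ge\Gamma/(J+2)^2$. We first show that, for large $n$,

$$nb^d\ge(\log n)^2\quad\text{and}\quad\sigma_0\le2^{d/2}\gamma^{-2}\rho_j^2.\tag{5.5}$$

If $b=2^{-j}$, both inequalities follow from the definitions of $J$ and $\rho_j$. Otherwise $b>\frac12(\gamma\rho_j/L)^{1/\beta}$. Then $nb^d$ is at least of order $n^{1-2d/(4\beta+d)}(\log n)^{-8}$, and the exponent of $n$ is positive because $\beta>d/4$. Moreover,

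$$\sigma_0\le2^{d/2}\gamma^{-d/(2\beta)}(L/\rho_j)^{d/(2\beta)}2^{jd/2}/n\le2^{d/2}\gamma^{-2}\rho_j^2$$

by the second term in (2.4) and $d/(2\beta)<2$. This proves (5.5).

*Part (i).* For an integer $a$ with $1\le a\le J-k$, consider level $l=k+a$ and the cube $Q=Q_j(x)$ with $j=k+\lfloor ta\rfloor$. Since $t<1/4$, we have $3a/4\le l-j\le a$. The tolerance $\gamma=\gamma_{l-j}$ therefore satisfies $\Gamma/(a+2)^2\le\gamma\le2\Gamma/a^2$. By (5.4) and Assumption 3(iii),

$$\|e\|_Q^2\le2^{tad}\rho_k^2\le2^{-tad}\rho_l^2,\qquad\omega(Q)\le C2^{-c_0ta}.$$

Also $\rho_l\le\rho_J$, and $\rho_J$ has exact order $1/\log n$. Thus the conditions of Lemma 5.4(ii) hold for large $n$ once $a$ exceeds a constant. By that lemma, (5.4), and (5.5), the probability that $x$ is not cleared at level $k+a$ is at most

$$C\gamma^{-4}(\rho_j/\rho_l)^2+1/n\le C(a+2)^82^{-3tad/2}+1/n.$$

Choose a constant $a_0$ so large that the first terms sum to at most $\zeta/2$ over $a\ge a_0$. Because $\rho_k\le(\log n)^{-2}$, (5.4) gives $k+a_0\le J$ for large $n$. With probability at least $1-\zeta/2-J/n$, the point $x$ is cleared at all levels from $k+a_0$ to $J$. In that case $W(x)\le8\cdot2^{a_0d/2}\rho_k$.

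*Part (ii).* Let $b_n=(r_n/L)^{1/\beta}$. By (2.3), $nr_n^2(\delta_nb_n)^{d/2}=1$. Equivalently,

$$1/(n\delta_n^d)=r_n^2(b_n/\delta_n)^{d/2}.$$

Since $s>\beta$, the ratio $b_n/\delta_n$ tends to 0 at a polynomial rate. Consequently, if $2^{-k}$ lies between fixed positive multiples of $\delta_n$, then for large $n$

$$0\le k\le J,\qquad\lambda_k=o(r_n),\qquad\rho_k=r_n(2^k\delta_n)^{td}.\tag{5.6}$$

Choose $c_4\in(0,1]$ with $C_3c_4^\beta\le1/2$. Let $k$ be the smallest integer with $2^{-k}\le c_4\delta_n$. Then $k\ge j_0$. If $x\in\mathcal R_{s,M}(g)$, then (2.1) and $s\le q+1$ give $\mathcal E(Q_k(x))\le M2^{-ks}\le c_4^\beta r_n$. On the event of Lemma 5.5,

$$\|e\|_{\infty,Q_k(x)}\le r_n\le\rho_k\le Cr_n.\tag{5.7}$$

Part (i) completes the proof. Q.E.D.

### 5.4 A Family of Oscillating Functions

This subsection uses the normal model. Fix $\zeta\in(0,1)$, and choose $\vartheta\in(0,1/4)$ with $(1-2\vartheta)^{2d}\ge1-\zeta$. Let $\psi$ be infinitely differentiable with compact support in $(0,1)^d$. Let it satisfy $0\le\psi\le1$, and $\psi=1$ on $[\vartheta,1-\vartheta]^d$.

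Let $h=2^{-j}\ge(nL^2)^{-1/(2\beta+d)}$, $j\ge0$. In this range $\rho_j$ equals the second term in (2.4). The number $b_*=(\rho_j/L)^{1/\beta}$ satisfies $b_*\le h$ and

$$n\rho_j^2(hb_*)^{d/2}=1.\tag{5.8}$$

In each $Q\in\mathcal D_j$, take the concentric cube of side $(1-2\vartheta)h$, and divide it into $\lfloor h/b_*\rfloor^d$ congruent cubes $\Delta$. Their side $b$ lies in $[b_*/2,2b_*]$. Let $\psi_\Delta$ be $\psi$ translated and rescaled to $\Delta$. For $u_Q\in[0,1]$ and $\chi_\Delta\in\{-1,1\}$, define

$$g=a\sum_{Q\in\mathcal D_j}u_Q^{1/2}\sum_{\Delta\subset Q}\chi_\Delta\psi_\Delta,\qquad a=c_5\rho_j.\tag{5.9}$$

Let $\mathcal F$ be the set on which some $\psi_\Delta$ equals 1. Then $|\mathcal F\cap Q|\ge(1-\zeta)|Q|$, and $|g|=au_Q^{1/2}$ on $\mathcal F\cap Q$. In every prior below, the signs $\chi_\Delta$ are independent and symmetric, and they are independent of the $u_Q$.

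**Lemma 5.6:** If $c_5>0$ is small enough, depending only on $(d,\beta,s,\zeta)$, the following hold.

(i) Every function (5.9) belongs to $\mathcal H(\beta,L)$.

(ii) Let $\delta_n\le h<2\delta_n$. For large $n$, this $h$ is in the permitted range and $a\ge cr_n$. If $u_Q=0$ and $x\in Q$, then $|g(y)|\le M|y-x|^s$ for all $y$, so $x\in\mathcal R_{s,M}(g)$.

(iii) There is an event determined by the covariates, whose probability tends to 1 uniformly in $j$, on which the following holds for every $Q$ and every $D\ge1$. If two distributions for $u_Q$ have the same moments of orders $0,\dots,D-1$, then the corresponding distributions of the responses in $Q$, given the covariates, are within $\zeta/(D!)^{1/2}$ in total variation.

*Proof:* (i) For $i\le p+1$, the derivatives of $g$ of order $i$ are bounded by $Cab^{-i}$. The error at $y$ of the degree $p$ Taylor polynomial about $x$ is therefore at most $Ca(|y-x|/b)^{p+1}$ if $|y-x|\le b$. It is at most $Ca(|y-x|/b)^p$ otherwise. Since $p<\beta\le p+1$, in both cases it is at most $Ca(|y-x|/b)^\beta\le Cc_5L|y-x|^\beta$.

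(ii) The inequality $b_n\le\delta_n$ is equivalent to $\delta_n\ge(nL^2)^{-1/(2\beta+d)}$, and it holds for large $n$. By (5.6), $2^{-d}r_n\le\rho_j\le r_n$. If $u_Q=0$ and $x\in Q$, then $g$ vanishes within distance $\vartheta h$ of $x$. Thus

$$|g(y)|\le a\left[|y-x|/(\vartheta h)\right]^s\le c_5\vartheta^{-s}M|y-x|^s.$$

(iii) Because $\beta>d/4$, $nb^d$ grows at least as fast as a fixed positive power of $n$. By Chernoff's bound, with probability tending to 1 every $\Delta$ contains at most $4nb^d$ of the $2n$ covariates. Condition on covariates with this property. Define

$$n_\Delta=\sum_i\psi_\Delta(X_i)^2,\qquad Z_\Delta=\sum_i\psi_\Delta(X_i)(Y_i-E\varepsilon).$$

When $g=0$, the $Z_\Delta$ are independent $N(0,n_\Delta)$ variables. After averaging over the signs, the likelihood ratio of the responses in $Q$ for $u_Q=u$ against $u_Q=0$ is

$$\Lambda_u=\prod_{\Delta\subset Q}\cosh(au^{1/2}Z_\Delta)\exp(-a^2un_\Delta/2).$$

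With $E_0$ denoting expectation when $g=0$,

$$E_0(\Lambda_u\Lambda_{u'})=\prod_{\Delta\subset Q}\cosh\left[a^2(uu')^{1/2}n_\Delta\right]=\sum_{k\ge0}d_k(uu')^k.$$

The Taylor coefficients of $\cosh z$ are nonnegative and no larger than those of $\exp(z^2/2)$. Hence $0\le d_k\le y^k/k!$, where by (5.8)

$$y=\frac{a^4}2\sum_{\Delta\subset Q}n_\Delta^2\le8a^4n^2(hb)^d\le8\cdot2^dc_5^4\le\zeta^2$$

for small $c_5$. Let $\Pi_0$ and $\Pi_1$ be the two distributions of $u_Q$. Their moments differ by at most 1, so

$$E_0\left[\int\Lambda_u\,d(\Pi_0-\Pi_1)\right]^2=\sum_{k\ge D}d_k\left[\int u^k\,d(\Pi_0-\Pi_1)\right]^2\le\sum_{k\ge D}\frac{y^k}{k!}\le\frac{3\zeta^2}{D!}.$$

The total variation distance is at most half the square root of this quantity. Q.E.D.

### 5.5 Proofs of Theorem 3.3, Theorem 3.4, and Corollary 3.5

*Proof of Theorem 3.3:* For part (i), take $\delta_n\le h<2\delta_n$. Let the $u_Q$ be independent and equal to 0 or 1 with probability $1/2$ each. Let $\mathbb P$ be the joint distribution of $g$ and the data. For $x\in Q$, let $\eta_i(x)$ be the probability of non-coverage at $x$ given $u_Q=i$. Honesty gives $\int(\eta_0+\eta_1)\le2\eta$.

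Given the covariates, the responses outside $Q$ are independent of $u_Q$ and the responses inside $Q$. By Lemma 5.6(iii) with $D=1$, the distributions of the data given $u_Q=0$ and given $u_Q=1$ are within $\zeta+o(1)$ in total variation.

Let $x\in\mathcal F\cap Q$. Given $u_Q=0$, the interval $\mathcal B(x)$ contains 0 with probability $1-\eta_0(x)$. Given $u_Q=1$, it contains $a$ or $-a$ with probability at least $1-\eta_1(x)$. An interval that does both has width at least $a$. Therefore

$$\mathbb P[W(x)\ge a\mid u_Q=0]\ge1-\eta_0(x)-\eta_1(x)-\zeta-o(1).\tag{5.10}$$

Multiply by $\mathbb P(u_Q=0)=1/2$, integrate over $\mathcal F$, and use Lemma 5.6(ii). The prior mean of $\int_{\mathcal R_{s,M}(g)}P[W(x)\ge a]\,dx$ is then at least $1/2-\eta-\zeta-o(1)$. Some $g$ attains at least the mean, and $a\ge cr_n$.

For part (ii), use the given $j$, and set $u_Q=0$ for $Q\ne I$. Both $\eta_0$ and $\eta_1$ have average at most $\eta$ on $I$, and $u_I=0$ corresponds to $g=0$. Integrate (5.10) over $\mathcal F\cap I$. Q.E.D.

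*Proof of Theorem 3.4(i):* Take $\delta_n\le h<2\delta_n$ and $D=\lceil\log n\rceil$. Let $\Pi_0$ put mass $1-\zeta\pi$ at 0 and spread mass $\zeta\pi$ uniformly over $[0,1]$. Let $\Pi_1$ be its $D$-point Gauss quadrature measure.

We first show that $\Pi_1$ puts no mass near 0. Let $u^*$ be one of its support points. Let $\phi$ be a polynomial of degree $D-1$ that vanishes at the other support points, scaled so that $\sup_{[0,1]}|\phi|=1$. By A. A. Markov's inequality, $|\phi|\ge1/2$ on a subinterval of $[0,1]$ of length $1/(4D^2)$. Hence $\int_0^1u\phi(u)^2\,du\ge1/(128D^4)$. The two measures agree on polynomials of degree at most $2D-1$, so

$$u^*=\frac{\int u\phi^2\,d\Pi_1}{\int\phi^2\,d\Pi_1}=\frac{\int u\phi^2\,d\Pi_0}{\int\phi^2\,d\Pi_0}\ge\frac{\zeta\pi}{128D^4}.$$

Set $a'=a(\zeta\pi/128)^{1/2}D^{-2}$. Then $a'\ge c\pi^{1/2}r_n/(\log n)^2$.

Let $\mathbb P$ and $\mathbb P'$ be the joint distributions of $g$ and the data when the $u_Q$ are drawn independently from $\Pi_0$ and $\Pi_1$, respectively. Given the covariates, responses in different cubes are independent under both distributions. There are at most $n$ cubes. By Lemma 5.6(iii), the two distributions of the data are within $n/(D!)^{1/2}+o(1)=o(1)$ in total variation.

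Under $\mathbb P$, $g(x)=0$ with probability at least $1-\zeta$. Under $\mathbb P'$, $|g|\ge a'$ on $\mathcal F$. Honesty therefore gives

$$\int\mathbb P[0\in\mathcal B(x)]\,dx\ge1-\eta-\zeta,\qquad\int\mathbb P'[\mathcal B(x)\not\subset(-a',a')]\,dx\ge1-\eta-\zeta.$$

It follows that $\int\mathbb P[W(x)\ge a']\,dx\ge1-2\eta-2\zeta-o(1)$.

Let $N$ be the union of the cubes with $u_Q>0$. Under $\mathbb P$, the mean of $|N|$ is $\zeta\pi$, so $\mathbb P(|N|>\pi)\le\zeta$. Discarding the event $\{|N|>\pi\}$ and the points of $N$ reduces the last integral by at most $2\zeta$. Hence some function (5.9) with $|N|\le\pi$ satisfies

$$\int_{\mathcal S\setminus N}P[W(x)\ge a']\,dx\ge1-2\eta-4\zeta-o(1).$$

By Lemma 5.6, $\mathcal S\setminus N\subset\mathcal R_{s,M}(g)$ and $g\in\mathcal G(\pi)$. Q.E.D.

*Proof of Theorem 3.4(ii):* The band screens out windows in which the error is detectably large and then applies one test to the union of the remaining windows.

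Use the estimator of Step 1 with $q+1\ge s$, and let $k$ be as in (5.7). Divide the second sample into two halves. Lemmas 5.2–5.4 apply to each half, with a different $C$ in Lemma 5.4. Fix $\gamma=\min(c_1,1/3,\eta/\kappa)$, and let $K_1,K_2\ge1$ be constants to be chosen.

With the first half, test each $Q\in\mathcal D_k$ using $w=K_1r_n$ and tolerance $\gamma$. Let $A$ be the union of the cubes that pass. If $A$ is nonempty, test it with the second half, using $j=k$, tolerance $\gamma$, and

$$w'=K_2(\pi^{1/2}r_n+\tilde r_n).$$

If this test passes, set $\mathcal B(x)=[\hat g(x)-4w',\hat g(x)+4w']$ for $x\in A$. In all other cases set $\mathcal B(x)=\mathbb R$.

Condition on $\hat g$ and $A$. Either $|e|>4w'$ on at most a proportion $\kappa\gamma$ of $A$, or the last test passes with probability at most $\gamma$ by Lemma 5.3. The band is therefore $\eta$-honest.

It remains to bound the width. Write $\mathcal R=\mathcal R_{s,M}(g)$, and condition on a first sample in the event of Lemma 5.5. Then

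$$\|e\|_{\infty,Q}\le r_n\ \text{ if }Q\in\mathcal D_k\text{ meets }\mathcal R,\qquad\|e\|_{\infty,\mathcal R}\le C\tilde r_n,\qquad\|e\|_{\infty,\mathcal S}=o(1).\tag{5.11}$$

The first bound is (5.7). The second follows from Lemma 5.5 with $2^{-j}$ of order $[(\log n)^2/n]^{1/(2s+d)}$. The third follows in the same way with $\beta$ in place of $s$. Independence of $\varepsilon$ and $X$ gives $\omega=0$ for every set. The rest of the proof has three steps.

Step 1: *Most smooth points are retained.* If $K_1$ is large, then $w\ge\rho_k$. By (5.5), (5.11), and Lemma 5.4, a cube that meets $\mathcal R$ fails with probability at most $C/K_1^2+1/n$. Fix $K_1$ so that this is at most $\zeta$ for large $n$. Then $E|\mathcal R\setminus A|\le\zeta$. Since $|\mathcal R|\ge1/2$, we have $|A|\ge1/4$ with probability at least $1-4\zeta$.

Step 2: *The retained cubes carry little error.* We show that every $Q\in\mathcal D_k$ satisfies

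$$\|e\|_Q^2\,P_1(Q\text{ passes})\le Cr_n^2.\tag{5.12}$$

By Lemma 5.4(i) and (5.5), $\nu\ge1$ and $\sigma\le Cr_n^2$ except with probability $1/n$. The exception contributes at most $1/n\le r_n^2$ to (5.12). Condition on cell memberships for which it does not occur.

Projection onto polynomials on a cube is bounded in the supremum norm by a constant that depends only on $(d,p)$. Thus (5.1) and (5.11) give $\|\tilde g-g\|_{\infty,Q}=o(1)$. All arguments of $F$ below therefore lie in $[-c_0,c_0]$. In particular, $\mu^++\mu^-\le2w/c_0$, because $S^++S^-=\mathbf 1(\tilde g-w<Y\le\tilde g+w)$.

Suppose that $Q$ passes and that (5.2) holds for both scores with some $K\ge1$. Since $\hat\mu^\pm>0$, we have $\mu^\pm\ge-(K\sigma)^{1/2}$. Together with the bound on their sum, this shows that $(\mu^+)^2$ and $(\hat\mu^+)^2$ are at most $CKr_n^2$. By (5.2) and (2.5), $v^+\le2\hat v^++2K\sigma\le CKr_n^2$. Hence

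$$\frac1m\sum_\Delta(\theta_\Delta^+)^2=v^++(\mu^+)^2\le CKr_n^2.$$

By Lemma 5.1, a block with $z_B>3w$ contains a cell on which $\tilde g-g+w$ has constant sign and absolute value at least $(z_B-3w)/2$. On that cell $|\theta_\Delta^+|\ge c_0(z_B-3w)/2$. Thus, for every block,

$$z_B\le3w+(2/c_0)\max_{\Delta\subset B}|\theta_\Delta^+|.$$

Squaring and averaging over blocks gives $\|\tilde g-g\|_Q^2\le CKr_n^2$. Passing also requires $\|\hat g-\tilde g\|_Q\le w$. Therefore $\|e\|_Q^2\le C_5Kr_n^2$ for a constant $C_5$.

If $\|e\|_Q^2\le2C_5r_n^2$, then (5.12) is immediate. Otherwise take $K=\|e\|_Q^2/(2C_5r_n^2)$. Passing is then incompatible with (5.2) holding for both scores, so it has probability at most $2/K$. This proves (5.12).

The set $\mathcal S\setminus\mathcal R$ has measure at most $\pi$. Apply (5.11) on the cubes that meet $\mathcal R$ and (5.12) on the others to obtain

$$E\int_Ae^2\le C(\tilde r_n^2+\pi r_n^2).\tag{5.13}$$

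Step 3: *The last test passes.* By Step 1, (5.13), and Markov's inequality, if $K_2$ is large then with probability at least $1-5\zeta$ both $|A|\ge1/4$ and $\|e\|_A^2\le c_1\gamma w'^2$. The block side in the last test satisfies

$$b\ge\min\left\{2^{-k},\ \tfrac12(\gamma\tilde r_n/L)^{1/\beta}\right\}\ge cn^{-2/(4\beta+d)}.$$

Thus $nb^d\ge(\log n)^2$, and $\sigma_0\le Cn^{-4\beta/(4\beta+d)}\le C\tilde r_n^2$ when $|A|\ge1/4$. By Lemma 5.4, the test then fails with probability at most $C/K_2^2+1/n$. This is at most $\zeta$ for large $K_2$ and $n$.

Combining the three steps gives $\int_{\mathcal R}P[W(x)>8w']\,dx\le7\zeta+o(1)$. Q.E.D.

*Proof of Corollary 3.5:* We construct sample sizes $n_1<n_2<\cdots$ and infinitely differentiable functions $g_k\in\mathcal H(\beta,2^{-k}L)$. Set $n_0=1$ and $G_k=g_1+\cdots+g_k$, with $G_0=0$.

Suppose that $G_{k-1}$ has been constructed. Apply $\mathcal B_n$ to the data $(X_i,Y_i+G_{k-1}(X_i))$, and subtract $G_{k-1}$ from the result. This gives a band that is $\eta$-honest over $\mathcal H(\beta,2^{-k}L)$. Apply the proof of Theorem 3.4(i) to this band with radius $2^{-k}L$ and $M=\pi=2^{-k}$. If $n_k$ is large enough, we obtain a function $g_k$ of the form (5.9) and a set $N_k$ with the following properties:

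- $\|g_k\|_{\infty,\mathcal S}\le2^{-k}/n_{k-1}$.
- $|N_k|\le2^{-k}$, and $|g_k(y)|\le2^{-k}|y-x|^s$ for all $x\notin N_k$ and all $y$.
- When the quantile function is $G_k$ and $n=n_k$, the integral in the corollary is at least $1-2\eta-2^{-k}$.

In the last property, the extra factor $\log n$ absorbs the constants that depend on $k$.

Let $g=\sum_kg_k$. The class $\mathcal H(\beta,L)$ is closed under uniform limits, because the approximating polynomials at any given point are uniformly bounded and so have a convergent subsequence. Hence $g\in\mathcal H(\beta,L)$. Also $\|g-G_k\|_{\infty,\mathcal S}\le2^{-k}/n_k$. In the normal model, the distributions of $2n_k$ observations under $g$ and $G_k$ are therefore within $(2n_k)^{1/2}2^{-k}/n_k\to0$ in total variation. This proves the inequality in the corollary.

By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many of the sets $N_k$. For such an $x$ there is a $k$ with $|g(y)-G_k(y)|\le|y-x|^s$ for all $y$. Since $G_k$ is infinitely differentiable, $g$ is $(s,M_x)$-smooth at $x$ for some finite $M_x$. Q.E.D.
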